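# Minimax Rates for Separating Prevalence from Nuisance Multiplicity in Multiple-Instance Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A pattern can be frequent in a bag because many independent sources share it, or because one source was copied many times. We determine how accurately pooling can separate these two causes. In our model, $n$ i.i.d. sources carry bounded evidence, and their unknown multiplicities are independent of the sources. Each copy may be displaced adversarially by a distance $r$, and no ball of radius $4r$ has source probability above $q$. For every multiplicity profile, specified up to a factor of two, we find the minimax error for the mean source evidence up to universal constants when $r>0$ and the representation space is $\mathbb R^d$, $d\ge3$. One operator, degree normalization with a data-driven floor, attains this error in every separable metric space while knowing only $r$ and $q$. For exact replicas, we find the minimax error of every profile up to logarithmic factors. Over the worst profiles, the rates are $n^{-1/2}+q^{1/3}$ for near duplicates and, up to logarithms, $n^{-1/2}+q^{1/2}$ for exact replicas. Prevalence is therefore recoverable when sources overlap heavily, including in cases where mean pooling and deduplication both have constant error.

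## 1 Introduction

In multiple-instance learning (MIL), evidence from the instances of a bag is pooled into a single prediction (Dietterich et al., 1997; Ilse et al., 2018). Repetition within a bag is ambiguous. Mean pooling treats all of it as signal, so one heavily copied source can decide the prediction. Deduplication treats all of it as nuisance, so it erases frequency information once independent sources resemble each other. DENO (Anonymous, 2027) identifies this conflict between *nuisance multiplicity* and *informative prevalence*, and responds by mixing a degree-normalized determinantal branch with a mean branch. Its guarantees concern the stability of the resulting score. They leave open whether any pooling rule can separate the two effects, and how well.

Inverse-degree weights are standard for protein alignments (Morcos et al., 2011), and capped or softened counts are used to curate training data (Xu et al., 2024; He et al., 2024). Theoretical work has mostly pursued other targets. These include axioms for sharing weight among clones (Berriaud & Wattenhofer, 2026), uniform sampling of entities under balance or separation assumptions (Heidari et al., 2020), and frequency moments under limited matching ambiguity (Liu & Zhang, 2026). The closest statistical work we know estimates support size under Poisson repeats (Chien et al., 2021), or caps the contributions of groups whose membership is observed (Amin et al., 2019). Here the groups are hidden, their sizes are arbitrary, and each source may overlap many others.

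We introduce **floored-degree pooling**. It weights an instance of similarity degree $d_i$ by $1/\max(d_i,\tau)$. Repetition below the floor $\tau$ is counted in full, and repetition above it is discounted. Lowering the floor reduces the variance caused by large groups. It also creates bias, because discounting a large group discounts the unrelated sources lying beneath it. We prove that, in our model, no rule of any form improves on the best balance of these two errors by more than a constant.

Our contributions are threefold. First, floored-degree pooling reaches this balance without knowing the number of sources, their multiplicities, or their distribution. Second, we prove a matching lower bound around every multiplicity profile in $\mathbb R^d$, $d\ge3$. The proof moves each source by at most one lattice step, so that the surplus of one class disappears beneath the large groups. Third, for exact replicas we remove most of the bias by extrapolation, and show that the resulting error is optimal up to logarithms around every profile. Exact and near redundancy thus have different statistical exponents.

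## 2 Floored-Degree Evidence Pooling

### 2.1 Problem Setup and Instance Representation

Let $\mathcal X$ be a separable metric space. Latent sources $(\mu_j,a_j)$, $j=1,\dots,n$, are drawn i.i.d. from an unknown law $P$ on $\mathcal X\times[-1,1]$. The target is the **prevalence**
$$\theta=\mathbb E_P[a].$$
Source $j$ produces a group $G_j$ of $\nu_j$ instances. The integer *profile* $\nu_1\ge\dots\ge\nu_n\ge1$ is fixed and unknown. Random multiplicities that are independent of the sources are covered by conditioning.

Instance $i\in G_j$ has a similarity representation $m_i$ and evidence $e_i\in[-1,1]$ with
$$\operatorname{dist}(m_i,\mu_j)\le r,\qquad |e_i-a_j|\le\eta .$$
These are the near-redundancy conditions used to analyze DENO. Within them, the placement of instances is arbitrary and may depend on all the sources. A pooling rule sees only the unordered bag $\{(m_i,e_i)\}_{i=1}^N$.

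Our one assumption on $P$ is that, for some $q\in(0,1]$,
$$P\big(\operatorname{dist}(\mu,x)\le4r\big)\le q\quad\text{for all }x\in\mathcal X. \tag{1}$$
Thus $q$ measures the resolution of the representation. The product $nq$ may be arbitrarily large.

### 2.2 Similarity and Floored Degree Normalization

Let $d_i$ count the instances within distance $2r$ of $m_i$, including $i$ itself. Define
$$\widehat U(\tau)=\sum_i\frac1{\max(d_i,\tau)}.$$
This is the trace of the 0–1 similarity matrix after symmetric normalization by the floored degrees. Given $u>0$, let $\tau_u$ be the smallest $\tau\ge1$ with $\widehat U(\tau)\le u$, and set
$$\widehat\theta_u=\frac1{\widehat U(\tau_u)}\sum_i\frac{e_i}{\max(d_i,\tau_u)}. \tag{2}$$
Small $u$ gives mean pooling, and large $u$ gives full inverse-degree weighting.

### 2.3 The Pooling Operators

**Adaptive floor.** We combine the estimates (2) by a version of Lepski's (1991) method. For $l=0,\dots,\lceil\log_2(1/q)\rceil$, put
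$$\varepsilon_l=2^lq,\qquad u_l=\frac1{8\sqrt{q\varepsilon_l}}.$$
Start from the mean $z_{-1}=N^{-1}\sum_ie_i$ and iterate
$$\boxed{z_l=\operatorname{clip}\big(z_{l-1},\ \widehat\theta_{u_l}-2\varepsilon_l,\ \widehat\theta_{u_l}+2\varepsilon_l\big).} \tag{3}$$
The last iterate is the score $z$. It is a convex combination of the instance evidence.

**Extrapolation for exact replicas.** Suppose $r=\eta=0$. Let $N_x$ count the copies of each distinct pair $x=(m,e)$, and let $f(x)=(1+e)/2$. Define
$$D_f(t)=\sum_xf(x)(1-e^{-tN_x}),\qquad D_1(t)=\sum_x(1-e^{-tN_x}).$$
These are expected counts after subsampling and then deduplicating the bag, as in species-accumulation curves (Good & Toulmin, 1956). Define $\widehat H$ by $\widehat H(D_1(t))=D_f(t)$, extended as a constant beyond $D_1(\infty)$. This change of variable nearly cancels the unknown profile. The slope of the population curve at zero is $\mathbb Ef$.

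Given $n_0\in[n/2,n]$ and an integer $L\ge1$, set
$$u_0=\min\Big\{\frac{n_0}2,\frac1{3q}\Big\},\qquad S=\frac{u_0}8,\qquad s_l=\frac S2\Big(1-\cos\frac{\pi l}L\Big),\quad 0\le l\le L.$$
Let $c_l$ be the coefficients for which $p'(0)=\sum_lc_lp(s_l)$ for all polynomials $p$ of degree at most $L$. The extrapolated score is
$$\boxed{z^{\rm ex}_L=2\sum_lc_l\widehat H(s_l)-1.} \tag{4}$$
Chebyshev methods of this kind are familiar from support estimation (Wu & Yang, 2019).

### 2.4 Theoretical Guarantees

For a cap $\tau>0$, define
$$k(\tau)=\#\{j:\nu_j>\tau\},\qquad \sigma(\tau)=\frac{\big(\sum_j\min(\nu_j,\tau)^2\big)^{1/2}}{\sum_j\min(\nu_j,\tau)}.$$
Here $k$ counts the capped sources, and $\sigma^{-2}$ is the effective sample size after capping (Kish, 1965). The two rates are
$$\Psi=\min_{\tau\ge1}\big\{\sigma(\tau)+q\sqrt{k(\tau)}\big\},\qquad \Phi=\min_{\tau\ge1}\big\{\sigma(\tau)+q\,k(\tau)\big\}.$$

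If the profile were known exactly, its arithmetic could reveal the groups. For example, distinct powers of two can be decoded from their sums. We therefore call a profile *comparable* to $\nu$ if it arises by replacing each $\nu_j$ with one or two integers in $[\nu_j,2\nu_j]$.

The minimax error $R_r(\nu,q)$ is the infimum of all $\varepsilon$ for which some rule has error at most $\varepsilon$ with probability at least $0.99$. This must hold for every comparable profile, every $P$ satisfying (1), and every placement with $\eta=0$. The rule may know $\nu$, $r$ and $q$. Throughout, $c$ and $C$ denote positive universal constants.

**Exact replicated sources.**

**Theorem 1 (Minimax Error for Exact Replicas).** *Let $r=\eta=0$. For every $\nu$ and $q$:*

*(a) The score (4) satisfies $\mathbb E|z^{\rm ex}_L-\theta|\le16L^2(24\Psi+4^{-L})$.*

*(b) If $\mathcal X$ is infinite, then*
$$\boxed{\frac{c\,\Psi}{\sqrt{\log(2/\Psi)}}\le R_0(\nu,q)\le C\,\Psi\log^2(2/\Psi).}$$

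**Near-redundant sources.** With exact replicas, the masses concealed by $k$ large groups can be predicted on average, leaving an error of order $q\sqrt k$. Displacement can make all $k$ errors point the same way. Our main result shows that this determines the rate.

**Theorem 2 (Minimax Error under Near-Redundancy).** *For every $\nu$ and $q$:*

*(a) In any separable metric space, for any placement and any $t>1$, the score (3) satisfies*
$$\Pr\big(|z-\theta|>8\max\{\eta,t\Phi\}\big)\le801/t.$$

*(b) If $\mathcal X=\mathbb R^d$ with $d\ge3$, and $r>0$, then*
$$\boxed{c\,\Phi\le R_r(\nu,q)\le C\,\Phi.}$$

The lower bound uses only two source laws. In both, the representation is uniform on a cubic grid and independent of the evidence, which is $\pm1$. It therefore also limits binary bag classification when both source laws are known.

**Corollary 1 (Arbitrary Nuisance Multiplicity).** *Over all profiles of length $n$,*
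$$\sup_\nu\Psi\asymp n^{-1/2}+q^{1/2},\qquad \sup_\nu\Phi\asymp n^{-1/2}+q^{1/3}.$$

## 3 Worked Comparisons

Take $n=\lceil q^{-2}\rceil$ and let $q\to0$, so that sources can overlap heavily. An oracle that knows the groups has error of order $q$. Table 1 evaluates the rates for four profiles. For the power laws, capping at rank $k\ge1$ gives $\sigma\asymp(kn)^{-1/4}$ and $\sigma\asymp k^{-1/2}$, respectively.

Table 1: Orders of worst-case error when $n\asymp q^{-2}$. The last column omits logarithms.

| Profile | Mean pooling | Deduplication | Optimal, near ($\Phi$) | Optimal, exact ($\Psi$) |
|---|---|---|---|---|
| Bounded $\nu_j$ | $q$ | $1$ | $q$ | $q$ |
| $(n,1,\dots,1)$ | $1$ | $1$ | $q$ | $q$ |
| $\lceil(n/j)^{3/4}\rceil$ | $q^{1/2}$ | $1$ | $q^{3/5}$ | $q^{2/3}$ |
| $\lceil(n/j)^{2}\rceil$ | $1$ | $1$ | $q^{1/3}$ | $q^{1/2}$ |

For the deduplication column, spread each evidence sign uniformly over its own $\lceil1/q\rceil$ well-separated sites, with $\theta=\pm1/3$. With high probability every site is occupied, so the deduplicated evidence sums to zero.

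In DENO's kernel-separated case, the determinantal branch equals this sum, so the full score is a multiple of the mean. For the second profile, the mean has the sign of $a_1$, which is wrong with probability $1/3$. No mixture weight repairs this, whereas (3) has error $O(q)$.

The example also shows why we assume that multiplicity is independent of the sources. Otherwise all site counts could be made equal, and the bag would reveal nothing about $\theta$.

## 4 Discussion and Conclusion

Under the stated model, prevalence can be separated from arbitrary nuisance multiplicity. In the setting of Theorem 2(b), accuracy $\varepsilon$ for all profiles is possible exactly when $n\gtrsim\varepsilon^{-2}$ and $q\lesssim\varepsilon^3$, up to constants. A floor on the similarity degree is enough to reach this limit.

The analysis treats the representation as fixed and requires valid values of $r$ and $q$. We have not optimized constants or run experiments. Theorem 1 has a logarithmic gap, and the lower bound of Theorem 2 does not cover $d\le2$. That lower bound also coordinates displacements across groups. For independent noise bounded by $r$, Theorem 2(a) still applies, but we do not know whether it is tight.

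## A Proofs of Theoretical Guarantees

We first record properties of the rates, then treat exact replicas (A.2–A.3) and near-redundancy (A.4–A.5). Notation introduced after A.1 is local to its subsection.

### A.1 Setup and Properties of the Rates

For $\tau>0$, write
$$x_j(\tau)=\min(\nu_j/\tau,1),\qquad U(\tau)=\sum_jx_j(\tau),\qquad V(\tau)=\sum_jx_j(\tau)^2.$$
Then $\sigma^2=V/U^2$ and $n^{-1/2}\le\sigma\le\min(1,U^{-1/2})$. The function $U$ is continuous and nonincreasing, with $U(1)=n$ and $U(\infty)=0$.

**Lemma 1.** *The function $\sigma$ is nondecreasing, and for all $\tau,\tau'>0$,*
$$\sigma(\tau')^2\le\sigma(\tau)^2+k(\tau)/U(\tau')^2. \tag{5}$$

*Proof.* Put $v_j=\min(\nu_j,\tau)$. Between breakpoints, the derivative of $\sigma^2$ has the sign of $k(\tau)(\tau\sum v_j-\sum v_j^2)\ge0$. This gives monotonicity, and (5) for $\tau'\le\tau$. For $\tau'>\tau$, use $\sum\min(\nu_j,\tau')^2\le\sum v_j^2+k(\tau)\tau'^2$ and $\sum\min(\nu_j,\tau')\ge\sum v_j$. □

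The minima defining $\Psi$ and $\Phi$ are therefore attained, and $n^{-1/2}\le\Psi\le\Phi\le1$.

Passing to a comparable profile and doubling the cap multiplies $k$ by at most $2$ and $\sigma$ by at most $\sqrt8$. Both rates thus grow by a factor of at most $3$. In each theorem, part (a) consequently gives the upper bound in part (b). For Theorem 1, take $L=\lceil\log_2(2/\Psi)\rceil$ and apply Markov's inequality.

*Proof of Corollary 1.* The cap $\tau=\nu_l$ has $k\le l-1$ and $\sigma\le l^{-1/2}$. Taking $l=\min(n,\lceil q^{-2/3}\rceil)$ gives
$$\Phi\le q^{1/3}+\max(q^{1/3},n^{-1/2}). \tag{6}$$
Taking $l=\min(n,\lceil1/q\rceil)$ bounds $\Psi$. Conversely, the profile $\nu_j=2^{n-j}$ has $\sigma\ge1/(3\sqrt{k+1})$ at every cap. Minimizing over $k$ and using $\sigma\ge n^{-1/2}$ gives both lower bounds. □

### A.2 Extrapolation for Exact Replicas

*Proof of Theorem 1(a).* Put $p(x)=P(\{x\})\le q$, $\zeta_j(t)=1-e^{-t\nu_j}$ and $u(t)=\sum_j\zeta_j(t)$. For $g\in\{1,f\}$, define
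$$F_g(u)=\int g\,\frac{1-e^{-up}}p\,dP,$$
with quotients interpreted by continuity at $p=0$. Independence of the sources gives
$$\mathbb ED_g(t)=\int g\,\frac{1-\prod_j(1-p\zeta_j)}p\,dP.$$
Since $|e^{-up}-\prod_j(1-p\zeta_j)|\le p^2\|\zeta\|_2^2/2$, this mean is within $q\|\zeta\|_2^2/2$ of $F_g(u(t))$. Changing source $j$ changes $D_g(t)$ by at most $\zeta_j$, so the Efron–Stein inequality bounds its variance by $\|\zeta\|_2^2/4$.

Let $t_0$ solve $u(t_0)=u_0$. For $t\le t_0$ we have $q\|\zeta\|_2\le q\sqrt{u_0}\le1$, and hence
$$\mathbb E|D_g(t)-F_g(u(t))|\le\|\zeta(t_0)\|_2\le6u_0\Psi. \tag{7}$$
To check the last inequality, suppose first that $u_0=n_0/2$. Then $\|\zeta(t_0)\|_2/u_0\le u_0^{-1/2}\le2n^{-1/2}$. Otherwise $u_0=1/(3q)$. With $\tau'=1/t_0$ we have $x_j(\tau')/2\le\zeta_j(t_0)\le x_j(\tau')$. Thus $U(\tau')\ge1/(3q)$, and (5) gives $\|\zeta(t_0)\|_2/u_0\le2\sigma(\tau')\le6\Psi$.

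**The population curve.** For complex $|u|\le u_0$, we have $|F_1'(u)-1|\le e^{1/3}-1<1/2$. For $|s|<u_0/2$, the map $u\mapsto s+u-F_1(u)$ is therefore a contraction of this disc. Its fixed point defines an analytic inverse with $|F_1^{-1}(s)|\le2|s|$, nonnegative for real $s\ge0$.

Set $H=F_f\circ F_1^{-1}$. Then $H'(0)=\mathbb Ef$, and $|H(s)|\le3|s|$ on $|s|<4S$. By Cauchy's estimates, its degree-$L$ Taylor polynomial approximates it on $[0,S]$ within
$$12S\sum_{k>L}4^{-k}=4S\,4^{-L}.$$

**The empirical curve.** Since $0\le D_f'\le D_1'$, the function $\widehat H$ is 1-Lipschitz. For $s\in[0,S]$, choose the deterministic $t\le t_0$ with $F_1(u(t))=s$. Then
$$|\widehat H(s)-H(s)|\le|D_1(t)-s|+|D_f(t)-H(s)|.$$
By (7), the right side has mean at most $12u_0\Psi=96S\Psi$.

The $c_l$ are derivatives at zero of the Lagrange basis polynomials, so they alternate in sign. Applying their defining identity to the Chebyshev polynomial $T_L(1-2s/S)$ gives $\sum|c_l|=2L^2/S$. Therefore
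$$\mathbb E|z^{\rm ex}_L-\theta|\le\frac{4L^2}S\big(96S\Psi+4S\,4^{-L}\big).\qquad\square$$

### A.3 Lower Bound for Exact Replicas

**Lemma 2.** *Let $\mathcal X$ be infinite, $\tau\ge1$, and $K=\#\{j:\nu_j\ge\tau\}\ge1$. Then $R_0\ge c\sqrt K\min\{q,1/U(\tau)\}$.*

*Proof.* Write $U=U(\tau)$ and $M=\lceil\max(1/q,2400U)\rceil$. Take $M$ sites with evidence $+1$ and $M$ other sites with evidence $-1$. Draw independent uniform $g_x\in\{1,2\}$, and give site $x$ probability $p_x=g_x/\bar g$, where $\bar g=\sum g_x\in[2M,4M]$. Then (1) holds.

Replace each source with $\nu_j\ge\tau$ by a pair of independent sources, called *twins*. Their multiplicities are independent and uniform on $\{\nu_j,\dots,2\nu_j\}$. The remaining *light* sources have total multiplicity at most $\tau U$.

Let pair $j$ land on sites $x,x'$, and let $T_j$ be the total light multiplicity on these sites. Call the pair *good* if:

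1. the two sites have opposite evidence and $g_x\ne g_{x'}$;
2. they contain no other twin, and $T_j\le\tau/10$;
3. both $N_x$ and $N_{x'}$ lie in $[\nu_j+T_j,2\nu_j]$.

Condition 1 has probability at least $2M^2\cdot\frac12\cdot2/(4M)^2=1/8$. Given it, condition 2 fails with probability at most $(4K+20U)/M\le0.01$. Given both, condition 3 has probability at least $0.9^2$. The number $\Gamma\le K$ of good pairs thus has mean at least $K/10$, so $\Pr(\Gamma\ge K/20)\ge1/20$.

Reveal the bag, the twins' sites and the set of good pairs. Outside the sites of good pairs, reveal all $g_x$ and all light-source locations. For each remaining light source, reveal only which good pair it accompanies.

Consider the joint probability of these data and the unrevealed values of $g$. By condition 3, every division of a good pair's light sources between its two sites is compatible with exactly one choice of twin multiplicities. If there are $b$ such sources, the pair contributes the factor
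$$p_xp_{x'}(p_x+p_{x'})^b(\nu_j+1)^{-2}.$$
Exchanging $g_x$ and $g_{x'}$ changes neither this factor nor $\bar g$. Given the revealed data, $\theta$ is therefore a constant plus $\bar g^{-1}$ times a sum of $\Gamma$ independent uniform signs.

Each atom of this sum has mass at most $\min(1/2,\Gamma^{-1/2})$, and the atoms are spaced by $2$. An interval of length $\sqrt\Gamma/2$ thus has probability at most $3/4$. Every rule consequently errs by more than $\sqrt{K/20}/(16M)$ with probability at least $1/80>0.01$. □

*Proof of the lower bound in Theorem 1(b).* The usual two-point bound for a biased sign gives $R_0\ge cn^{-1/2}$. If $n\le1/q$, the cap $\tau=1$ gives $\Psi\le2n^{-1/2}$, which suffices.

Otherwise choose $\tau_0$ with $U(\tau_0)=1/q$. The numbers $w_j=qx_j(\tau_0)$ are nonincreasing and sum to one. At $\tau=\min(\nu_j,\tau_0)$ we have $K\ge j$ and $\min(q,1/U(\tau))\ge w_j$. Lemma 2 gives $w_j\le CR_0/\sqrt j$. Hence $q\sqrt{k(\tau_0)}\le CR_0$, and for every integer $J\ge1$,
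$$\sigma(\tau_0)^2=\sum_jw_j^2\le C^2R_0^2(1+\log J)+1/J.$$
Taking $J=\lceil4/\Psi^2\rceil$ yields $\Psi\le CR_0(1+\sqrt{1+\log J})+\Psi/2$. □

### A.4 Adaptive Pooling under Near-Redundancy

**Lemma 3.** *If $\max(q,\Phi)\le\varepsilon\le2$ and $u=1/(8\sqrt{q\varepsilon})$, then*
$$\Pr(|\widehat\theta_u-\theta|>\eta+\varepsilon)\le400\,\Phi/\varepsilon.$$

*Proof.* Let $\tau_0$ be the smallest $\tau\ge1$ with $U(\tau)\le2u$. Write $U_0,V_0,\sigma_0$ for the values there. Then $U_0=\min(n,2u)$ and $qU_0\le1/4$. Moreover,
$$\sigma_0^2\le16\Phi\varepsilon. \tag{8}$$
If $\tau_0=1$, this follows from $\sigma_0=n^{-1/2}\le\Phi$. Otherwise $U_0^{-2}=16q\varepsilon$, and it follows from (5) at the cap attaining $\Phi$.

**Weight lost to overlap.** Write $l\sim j$ if $l\ne j$ and $\operatorname{dist}(\mu_l,\mu_j)\le4r$, and put $B_j=\sum_{l\sim j}\nu_l$. Under any placement, $\nu_j\le d_i\le\nu_j+B_j$ for $i\in G_j$.

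Let $W_j(\tau)=\sum_{i\in G_j}1/\max(d_i,\tau)$. With $\alpha=\nu_j/\tau$ and $\beta=B_j/\tau$,
$$0\le x_j-W_j\le\min(\alpha,1)-\frac\alpha{\max(\alpha+\beta,1)}\le\min(\alpha,1)\min(\beta,1)\mathbf 1\{\alpha+\beta>1\}.$$
Put $y_j=\sum_{l\sim j}x_l$. The last expression is at most
$$x_j\min(y_j,1)\mathbf 1\{x_j+y_j\ge1\},$$
which is nonincreasing in $\tau$. Let $\Lambda$ be its sum over $j$ at $\tau_0$. Then
$$0\le U(\tau)-\widehat U(\tau)\le\Lambda\quad\text{for all }\tau\ge\tau_0.$$

Given $\mu_j$, the variable $y_j(\tau_0)$ is a sum of independent terms, with mean at most $qU_0\le1/4$ and variance at most $qV_0$. If $x_j>1/2$, the $j$th term of $\Lambda$ has mean at most $2x_j^2qU_0$. If $x_j\le1/2$, the term vanishes unless $y_j\ge1/2$, so Chebyshev's inequality bounds its mean by $16x_jqV_0$. Thus
$$\mathbb E\Lambda\le18qU_0V_0\le\frac{9U_0\sigma_0^2}{8\varepsilon}. \tag{9}$$

**Sampling error.** Define
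$$Y=\max_{k\le n}\Big|\sum_{j\le k}x_j(\tau_0)(a_j-\theta)\Big|.$$
For $\tau\ge\tau_0$, the ratios $x_j(\tau)/x_j(\tau_0)$ lie in $[0,1]$ and are nonincreasing in $j$. Summation by parts gives $|\sum_jx_j(\tau)(a_j-\theta)|\le Y$ for all such $\tau$.

By Kolmogorov's maximal inequality, Markov's inequality, (8) and (9), the event
$$Y\le\varepsilon U_0/4,\qquad\Lambda\le\varepsilon U_0/8$$
fails with probability at most $25\sigma_0^2/\varepsilon^2\le400\Phi/\varepsilon$. Assume that it holds.

**The selected floor.** If $\tau_0>1$, then $\widehat U(\tau_0)\ge2u-\Lambda>u$. So $\tau_u\ge\tau_0$ in all cases. Also, either $\tau_u=1$ or $\widehat U(\tau_u)=u$, so $U(\tau_u)\ge U_0/2$.

The normalized weights $W_j/\widehat U$ and $x_j/U$ differ by at most $2\Lambda/U$ in $\ell_1$. Hence
$$|\widehat\theta_u-\theta|\le\eta+\frac{2Y+4\Lambda}{U_0}\le\eta+\varepsilon.\qquad\square$$

*Proof of Theorem 2(a).* Let $\lambda=\max(\eta,t\Phi)$. Since $z\in[-1,1]$, we may assume $\lambda<1$. Let $l_*$ be the first level with $\varepsilon_{l_*}\ge\lambda$. By Lemma 3 and a geometric sum, all intervals in (3) with $l\ge l_*$ contain $\theta$, except with probability $800/t$. Clipping to these intervals cannot increase the error.

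If $l_*\ge1$, the error after step $l_*$ is at most $4\varepsilon_{l_*}\le8\lambda$.

If $l_*=0$, the final error is at most that of the mean. In this case $\Phi<q$, so the cap attaining $\Phi$ has $k=0$, and $\Phi=\|\nu\|_2/\|\nu\|_1$. By Chebyshev's inequality, the mean errs by at most $\eta+t\Phi$, except with probability $t^{-2}$. □

### A.5 Lower Bound under Near-Redundancy

*Proof of the lower bound in Theorem 2(b).* Let $b=\lceil9q^{-1/3}\rceil$ and $M=b^3\in[729/q,1000/q]$. Take the grid $\{r,2r,\dots,br\}^3\subset\mathbb R^d$. Under $P_\pm$, the site is uniform and the evidence is an independent sign with mean $\pm\delta$. Here $\delta=c_0\Phi$ for a small universal $c_0>0$. A ball of radius $4r$ contains at most $729$ sites, so (1) holds.

We construct random multiplicities and placements under which no test reliably separates $P_+$ from $P_-$.

Put $K=\lceil200/\Phi^2\rceil$. By Pinsker's inequality, the joint law of at most $2K$ sources under either hypothesis is within total variation
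$$\sqrt K\,\delta\le15c_0 \tag{10}$$
of the law with uniform sites and signs. This settles the case $n\le K$. Assume $n>K$, so that (6) gives $\Phi\le2q^{1/3}$.

**Step 1: how much the large groups can conceal.** Call sources $j>K$ *light*, and set
$$s=\nu_{K+1},\qquad T=\sum_{j>K}\nu_j,\qquad Z=\sum_j\min(\nu_j,s)=Ks+T.$$
Call $j$ a *host* if $\nu_j\ge4s$. Define
$$\tau=Z\sqrt{q\Phi},\qquad\pi_j=\frac{\min(\nu_j,\tau)^2}{\Phi Z^2}\le q,\qquad\Pi=\sum_j\pi_j.$$
We have $\tau\ge s$. Otherwise $qK<1/(K\Phi)\le\Phi/200$, and the cap $s$ would give $\Phi\le qK+K^{-1/2}<\Phi$.

It follows that $qk(\tau)\le\Pi$ and $\sigma(\tau)^2\le\Phi\Pi$. Thus $\Phi\le\Pi+\sqrt{\Phi\Pi}$, which forces $\Pi\ge\Phi/3$. A non-host has $\nu_j^2\le16s\min(\nu_j,s)$, so non-hosts contribute at most $16/(K\Phi)\le\Phi/12$ to $\Pi$. Hosts therefore contribute at least $\Phi/4$.

Let $\gamma=1/24000$. Scaling down the hosts' values $\pi_j$ gives *capacities* $h_j>0$ with
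$$\bar h:=\sum_{\rm hosts}h_j=\frac{\gamma\Phi}4,\qquad h_j\le\gamma q,\qquad\frac{h_jT^2}{\nu_j^2}\le\frac1\Phi. \tag{11}$$

**Step 2: multiplicities.** Replace each host by two independent sources, called *twins*, each with capacity $h_j$. Let $w_j=\lfloor\nu_j/4\rfloor+1$. Let $f_j$ be the law of $\nu_j$ plus two independent uniform elements of $\{0,\dots,w_j-1\}$. It is supported in $[\nu_j,3\nu_j/2]$, and
$$\|f_j(\cdot-1)-f_j\|_2^2=2/w_j^3\le128/\nu_j^3. \tag{12}$$

Each twin is independently *active* with probability $0.99$. An active twin draws its multiplicity from $f_j$, and an inactive twin draws it uniformly from $\{\nu_j,\dots,2\nu_j\}$. All other multiplicities are unchanged. The resulting profile is comparable to $\nu$ and independent of the sources.

**Step 3: usable hosts.** Let $\omega$ list the sites and signs of the non-light sources, which are never moved. By (10), we may take $\omega$ uniform at a cost of $15c_0$ under each hypothesis.

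Put $\kappa=1/(12M)$. The *load* of a grid line parallel to the first axis is the total capacity of the twins on it. Call a pair of twins *usable* if their signs are opposite and both lie on lines of load at most $\kappa$.

A twin's own capacity is at most $\gamma q\le\kappa/2$. The other twins on its line have expected total capacity at most $2\bar h/b^2$. The line is therefore overloaded with probability at most
$$\frac{4\bar h}{\kappa b^2}=12\gamma\Phi b\le0.01.$$
Each pair is usable with probability at least $0.49$. Consequently, with probability at least $0.43$, the sum of $h_j$ over usable pairs is at least $\bar h/10$. For small $c_0$, this is at least $2\delta$. Fix such an $\omega$.

Fix also a hypothesis, and call its likelier sign the *majority* sign. From each usable pair, take the twin with that sign. Relabel these twins $1,\dots,p$ in nondecreasing order of capacity. Define
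$$\rho_1=\delta,\qquad g_j=\min(h_j,\rho_j),\qquad\rho_{j+1}=\rho_j-g_j\mathbf 1\{j\text{ active}\}.$$
By Markov's inequality, inactive twins hold more than half of the listed capacity with probability at most $0.02$. Thus $\rho_{p+1}=0$ with probability at least $0.98$. Also, (11) gives
$$\sum_{j\text{ active}}(g_jT/\nu_j)^2\le\delta/\Phi=c_0. \tag{13}$$

**Step 4: concealment by short moves.** Define an *ideal experiment* in which, given the activities, each light source independently has one of three outcomes:

- With probability $1-\delta$, it is *visible*, with a uniform site and sign.
- With probability $g_j$, it is *absorbed* by active twin $j$, and all its copies coincide with that twin.
- With probability $\rho_{p+1}$, it is deleted.

When $\rho_{p+1}=0$, a legal placement produces exactly this law. To see this, let $D(x)$ be the sum of $g_j$ over the active listed twins at site $x$. Then $D$ has total mass $\delta$, and mass at most $\kappa$ on each line parallel to the first axis.

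Average $D$ along the first axis, then the second, then the third. At each stage, every line being averaged has mass at most $\kappa$, so the averaging sends at most $\kappa$ across each edge. The three stages use disjoint edges. Reversing them gives a flow from the constant mass $\delta/M$ to $D$, with at most $\kappa$ on every edge.

A light source has the majority sign and a given site with probability $(1+\delta)/(2M)\ge6\kappa$. We can therefore realize the whole flow by one random step to a neighboring site, taking each outgoing edge with probability equal to its flow divided by $(1+\delta)/(2M)$. No source moves farther than $r$.

After this step, the majority mass at $x$ is $(1-\delta)/(2M)+D(x)$. Declare the first part visible and assign the second part to the twins at $x$. Minority sources stay in place and are visible. This is the ideal law.

When $\rho_{p+1}>0$, we move nothing. Given $\omega$, the actual and ideal bag laws thus differ by at most $0.02$ in total variation.

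**Step 5: absorption is hard to detect.** Reveal which light sources are visible, their sites and signs, and each twin's multiplicity plus the mass it absorbed. Together with $\omega$, these data determine the bag. Let $Q$ be their law when all non-visible sources are deleted instead. The law $Q$ is the same under both hypotheses. We show that the ideal law is close to it.

Let $S_j$ be the mass absorbed by active twin $j$. Given the activities, $S_j$ is a sum of independent variables in $[0,s]$ with total mean $g_jT$. We use Chernoff's bound $\Pr(S_j\ge y)\le(eg_jT/y)^{y/s}$. Since $\nu_j\ge4s$, it gives
$$\Pr(S_j>\nu_j/2)\le(2eg_jT/\nu_j)^2.$$
By (13), replacing every $S_j$ with $\min(S_j,\lfloor\nu_j/2\rfloor)$ changes the law by at most $30c_0$. After this truncation, each revealed size lies in $[\nu_j,2\nu_j]$.

Now expose the listed twins in order. Let $\mathcal F_j$ contain the visible data, together with the activities, multiplicities and absorbed sources of twins $1,\dots,j-1$. Let $A_j$ be the total multiplicity of the non-visible sources not yet absorbed. The activity of twin $j$ is independent of $\mathcal F_j$. If it is active, its multiplicity is independent of $S_j$, and the conditional mean of $S_j$ is
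$$\lambda_j=A_jg_j/\rho_j,$$
taken to be zero when $\rho_j=0$.

Under $Q$, this twin's size has law $0.99f_j+0.01\,\mathrm{Unif}\{\nu_j,\dots,2\nu_j\}$, which gives each allowed value mass at least $1/(200\nu_j)$. Absorption shifts only the component $f_j$. By (12) and the triangle inequality, the shift changes that component by at most $\lambda_j\sqrt{128/\nu_j^3}$ in $\ell_2$. The conditional $\chi^2$ divergence, and hence the conditional KL divergence, is at most $C\lambda_j^2/\nu_j^2$.

The visible data and the sizes of unlisted twins have the same law in both experiments. The chain rule and convexity of KL therefore give
$$\mathrm{KL}(\text{truncated ideal}\,\|\,Q)\le C\,\mathbb E\sum_j\frac{\lambda_j^2}{\nu_j^2}=\frac C{0.99}\,\mathbb E\sum_{j\text{ active}}\frac{\lambda_j^2}{\nu_j^2}. \tag{14}$$

Given all the activities, each light source contributes to $A_j$ independently with probability $\rho_j$. Hence $\mathbb EA_j^2\le\rho_j^2T^2+\rho_jsT$ conditionally. Since $s\le\nu_j$,
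$$\mathbb E\Big[\frac{\lambda_j^2}{\nu_j^2}\,\Big|\,\text{activities}\Big]\le\Big(\frac{g_jT}{\nu_j}\Big)^2+\frac{g_jT}{\nu_j}\cdot\frac{g_j}{\rho_j}.$$

Consider the active twins with $g_j>0$. All but the last have $g_j=h_j$. If twin $j$ is followed by $i\ge1$ of them, the ordering of capacities gives $\rho_j\ge ig_j$. Summing over these twins,
$$\sum_j(g_j/\rho_j)^2\le1+\sum_{i\ge1}i^{-2}<3.$$
By Cauchy–Schwarz and (13), the final expectation in (14) is at most $c_0+\sqrt{3c_0}$.

**Step 6: conclusion.** Choose $c_0$ small enough. By Pinsker's inequality, for each $\omega$ fixed in Step 3, the actual bag law under either hypothesis is within $0.03$ of the bag law under $Q$. The two error probabilities of any test therefore sum to at least
$$0.43\,(1-0.06)-30c_0\ge0.38.$$
An estimate with error below $\delta$ identifies the hypothesis through its sign. Averaging over the auxiliary randomness, every rule has error at least $\delta$ with probability at least $0.19$ for some hypothesis, comparable profile and placement. Thus $R_r(\nu,q)\ge c_0\Phi$. □
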